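\documentclass[a4paper,12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\IP}{\mathbb{P}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\disp}{disp}

\title{Minimal dispersion on the sphere, uniformly in the dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\disp_\cC(n,d)$ be the minimal spherical cap dispersion of $n$ points on $\Sp^d$, $d\ge2$. Litvak, Sonnleitner and Szczepanski showed that, for fixed $d$, the quantity $n\cdot\disp_\cC(n,d)$ tends to the covering density $\vartheta_d$ of $\R^d$ by equal balls. We prove that for $n\ge d^d$ their ratio is $1+O((dn^{-1/d})^{2/3})$ with an absolute implied constant. Thus the limit theorem persists in growing dimension whenever $n^{1/d}/d\to\infty$. In the wider range $n\ge (Cd)^{d/2}$ we bound $n\cdot\disp_\cC(n,d)$ from below by $\vartheta_{d+1}$, up to a factor of order at most $\ln\ln d$. For all $n\ge d$ we also give an explicit upper bound, which is at most $(\frac12+o(1))\,d\ln\ln(n/d)$ as $n/d\to\infty$.
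\end{abstract}

\section{Introduction and results}

Let $d\ge2$ and let $\sigma$ be the uniform probability measure on the unit sphere $\Sp^d\subset\R^{d+1}$. We write $B(x,r)$ for the closed cap with center $x$ and geodesic radius $r$, and $V(r)$ for its measure. For a finite set $P\subset\Sp^d$ and for $n\ge1$ put
\[
\disp_\cC(P)=\sup\{V(r)\colon B(x,r)\cap P=\emptyset\text{ for some }x\},\qquad
\disp_\cC(n,d)=\inf_{|P|=n}\disp_\cC(P).
\]
If $\varphi(n)$ is the least radius for which $n$ caps cover $\Sp^d$, then $\disp_\cC(n,d)=V(\varphi(n))$, see \cite[Lemma~1.1]{LSS}. Hence $n\cdot\disp_\cC(n,d)$ is the density of the thinnest covering of $\Sp^d$ by $n$ equal caps. Throughout, $c$ and $C$ denote positive absolute constants whose values may change.

Let $\vartheta_d$ be the minimal density of a covering of $\R^d$ by equal balls. By Coxeter, Few and Rogers \cite{CFR} and by Dumer \cite{Dum},
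\begin{equation}\label{eq:known}
(e^{-3/2}+o(1))\,d\le\vartheta_d\le\big(\tfrac12+o(1)\big)\,d\ln d\qquad\text{as }d\to\infty;
\end{equation}
see \cite{BGL} for a recent account. Litvak, Sonnleitner and Szczepanski \cite[Theorem~1.3]{LSS} proved that
\begin{equation}\label{eq:limit}
\lim_{n\to\infty}n\cdot\disp_\cC(n,d)=\vartheta_d\qquad\text{for each fixed }d.
\end{equation}
They derived this from Schneider's formula \cite{Sch} for approximation by polytopes in the Hausdorff metric. B\"or\"oczky's error estimate for that formula \cite{Bor}, which applies to general smooth bodies of positive curvature, gives the rate $O_d(n^{-1/(2d)})$ in \eqref{eq:limit}. These statements say nothing when $d$ grows with $n$. Our main result covers this case.

\begin{thm}\label{thm:main}
Let $d\ge2$, $n\ge1$ and $\eta=dn^{-1/d}$. Then
\[
\Big|\ln\frac{n\cdot\disp_\cC(n,d)}{\vartheta_d}\Big|\le C\,(\eta^{2/3}+\eta).
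\]
In particular,
\[
\Big|\frac{n\cdot\disp_\cC(n,d)}{\vartheta_d}-1\Big|\le C\,d^{2/3}n^{-2/(3d)}\qquad\text{for }n\ge d^d,
\]
and $n\cdot\disp_\cC(n,d)/\vartheta_d\to1$ along every sequence of pairs $(n,d)$ with $n^{1/d}/d\to\infty$.
\end{thm}

For fixed $d$, the exponent $2/(3d)$ comes from balancing the distortion of a nearly flat patch against the loss at its boundary. This goes back to Habicht and van der Waerden \cite{HW}, who treated packings on $\Sp^2$. The new point is the dependence on $d$. Normal coordinates on a cap of radius $s$ distort volume by about $ds^2$. We use two different contractions, one in each direction, which lose only $O(s^2)$ in every dimension. One of them wraps a Euclidean shell onto a spherical band, as in the wrapped codes of Hamkins and Zeger \cite{HZ}. An exchange argument lets us work with a single patch, so the sphere need not be tiled.

The proof does not use Schneider's formula, and it yields that formula for the ball with a dimension-free error term. Write $\kappa_d$ for the volume of the unit ball $B^d$ and $\omega_d$ for the surface area of $\Sp^d$. Let $\delta_H(n,d)$ be the least Hausdorff distance between $B^{d+1}$ and a polytope with at most $n$ vertices, all on $\Sp^d$.

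\begin{cor}\label{cor:H}
Let $d\ge2$ and $n\ge700^d$. Then, with an absolute implied constant,
\[
\delta_H(n,d)=\frac12\Big(\frac{\omega_d\vartheta_d}{\kappa_d\,n}\Big)^{2/d}\big(1+O(n^{-2/(3d)})\big).
\]
\end{cor}

When $\varphi(n)$ is much larger than $1/d$, the boundary layer of our patches outweighs the patches themselves. A different argument, which uses the spherical covering without cutting it, gives a one-sided comparison up to $\varphi(n)$ of order $d^{-1/2}$.

\begin{thm}\label{thm:lower}
Let $d\ge2$. Then
\[
n\cdot\disp_\cC(n,d)\ge\frac{c\,\vartheta_{d+1}}{\ln\big(e+\frac{d\ln d}{\vartheta_{d+1}}\big)}\qquad\text{for }n\ge(Cd)^{d/2}.
\]
\end{thm}

By \eqref{eq:known}, the denominator is $O(\ln\ln d)$ as $d\to\infty$. It is bounded if $\vartheta_d$ has order $d\ln d$. In that case Theorems~\ref{thm:lower} and \ref{thm:upper} determine the order of the dispersion for all $n\ge(Cd)^{d/2}$. With only \eqref{eq:known} as input, Theorem~\ref{thm:lower} does not improve the bound $cd$ obtained in \cite[Theorem~1.9]{LSS} for $n\ge Cd^{(d+3)/2}\ln d$. Its purpose is to transfer Euclidean lower bounds to the sphere.

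For smaller $n$, the upper bound $Cd\ln\ln(2n/d)$, $n\ge2d$, was deduced in \cite[Theorem~1.7]{LSS} from the work of B\"or\"oczky and Wintsche \cite{BW}. We replace $C$ by $\frac12+o(1)$ as $n/d\to\infty$, uniformly in $d$.

\begin{thm}\label{thm:upper}
Let $n\ge d\ge2$ and put
\[
L=3+\min\{d,\,2\ln(n/d)\},\qquad K=\tfrac12\ln L+\ln\ln L+7 .
\]
Then
\[
n\cdot\disp_\cC(n,d)\le Kd .
\]
If in addition $2Kd<n\le e^d$, then $n$ independent uniform points have dispersion at most $Kd/n$ with probability at least $1-e^{-d}$.
\end{thm}

The constant $\frac12$ was known at the two ends of the range. Dumer \cite{Dum} proved the bound $(\frac12+o(1))d\ln d$ on spheres as well. Montanari, Zhong and Zhou \cite{MZZ} found the corresponding threshold for Gaussian points when first $d\to\infty$ with $n/d$ fixed, and then $n/d\to\infty$. Theorem~\ref{thm:upper} also covers everything in between. For example, for $n=\lfloor\exp(d^\beta)\rfloor$ with fixed $0<\beta<1$ it gives $(\frac\beta2+o(1))d\ln d$. For independent points, the bound in \cite{LSS} has order $d\ln(n/d)$.

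\begin{rem}
We do not narrow the gap in \eqref{eq:known}. Nor do we claim that the exponent in Theorem~\ref{thm:main}, or the ranges of $n$ in Theorems~\ref{thm:main} and \ref{thm:lower}, are optimal.
\end{rem}

Section~\ref{sec:prelim} collects volume estimates and the exchange argument. Theorem~\ref{thm:main} and Corollary~\ref{cor:H} are proved in Section~\ref{sec:main}, Theorem~\ref{thm:lower} in Section~\ref{sec:lower}, and Theorem~\ref{thm:upper} in Section~\ref{sec:upper}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Volume bounds}

Let $I_k=\int_0^\pi\sin^{k-1}t\,dt$. Then $\omega_d=d\kappa_dI_d$ and $V(r)=I_d^{-1}\int_0^r\sin^{d-1}t\,dt$. We use the Wallis bounds (see \cite[(2.2)]{LSS})
\begin{equation}\label{eq:wallis}
\sqrt{2\pi/k}\le I_k\le\sqrt{2\pi/(k-1)}\qquad\text{for }k\ge2 .
\end{equation}

\begin{lem}\label{lem:vol}
Let $d\ge2$.
\begin{enumerate}
\item[(i)] If $0<r\le R\le\pi$, then $V(R)/V(r)\le(R/r)^d$.
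\item[(ii)] If $0<r<\pi/2$, then
\[
\sin^dr\le\frac{\omega_d}{\kappa_d}V(r)\le\min\Big\{r^d,\frac{\sin^dr}{\cos r}\Big\}.
\]
\item[(iii)] If $0<r\le\pi/2$, then
\[
\frac{\sin^dr}{\sqrt{2\pi(2+d\cos^2r)}}\le V(r)\le\frac12\sin^dr .
\]
\end{enumerate}
\end{lem}

\begin{proof}
Part (i) is the Bishop--Gromov inequality, see \cite[Lemma~2.1(v)]{LSS}. The bound by $r^d$ in (ii) follows from $\sin t\le t$. For $r\le\pi/2$, the substitution $\sin^dt=v\sin^dr$ gives
\[
V(r)=\frac{\sin^dr}{dI_d}\int_0^1\big(1-v^{2/d}\sin^2r\big)^{-1/2}dv .
\]
The integral lies between $1$ and $1/\cos r$, which completes (ii). It increases with $r$, so $V(r)/\sin^dr\le V(\pi/2)=\frac12$. By Jensen's inequality it is at least
\[
\Big(1-\frac d{d+2}\sin^2r\Big)^{-1/2}=\Big(\frac{d+2}{2+d\cos^2r}\Big)^{1/2}.
\]
The lower bound in (iii) now follows from \eqref{eq:wallis} and $(d-1)(d+2)\ge d^2$.
\end{proof}

\subsection{Covering numbers and local exchange}

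Let $N(r)$ be the least number of caps of radius $r$ that cover $\Sp^d$. Then
\begin{equation}\label{eq:inverse}
N(r)\le n\ \text{ for }r>\varphi(n),\qquad N(r)>n\ \text{ for }r<\varphi(n).
\end{equation}
A maximal $r$-separated set shows that $N(r)\le1/V(r/2)$. Hence $nV(\varphi(n)/2)\le1$, and Lemma~\ref{lem:vol}(i) gives
\begin{equation}\label{eq:crude}
\varphi(n)\le2\pi n^{-1/d},\qquad 1\le n\cdot\disp_\cC(n,d)\le2^d .
\end{equation}
In the same way, $1\le\vartheta_d\le2^d$.

Fix $r>0$ and let $A$ be a compact subset of $\Sp^d$ or of $\R^d$. Denote by $m(A)$ the least number of closed balls of radius $r$ in that space which cover $A$. Let $A_+$ be the set of centers of the balls of radius $r$ meeting $A$, and $A_-$ the set of centers of those contained in $A$.

\begin{lem}\label{lem:exchange}
For compact sets $\Omega\subset\Sp^d$ and $A\subset\R^d$,
\begin{gather*}
N(r)\,\sigma(\Omega_-)\le m(\Omega)\le N(r)\,\sigma(\Omega_+),\\
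\frac{\vartheta_d}{\kappa_dr^d}\vol(A_-)\le m(A)\le\frac{\vartheta_d}{\kappa_dr^d}\vol(A_+).
\end{gather*}
\end{lem}

\begin{proof}
Apply a uniformly random rotation to a covering by $N(r)$ caps. The caps meeting $\Omega$ cover it, so there are at least $m(\Omega)$ of them. The caps contained in $\Omega$ may be exchanged for $m(\Omega)$ caps covering $\Omega$, so by minimality there are at most $m(\Omega)$ of them. Taking expectations proves the first line.

For the second line, let $T$ be large and let $N_T$ be the least number of balls of radius $r$ covering the torus $\R^d/T\Z^d$. The same argument with a random translation gives
\[
N_TT^{-d}\vol(A_-)\le m(A)\le N_TT^{-d}\vol(A_+).
\]
Moreover,
\[
\vartheta_d\le\kappa_dr^dN_TT^{-d}\le\vartheta_d(1+2r/T)^d .
\]
For the left inequality, extend a covering of the torus periodically. For the right one, take a covering of $\R^d$ of density arbitrarily close to $\vartheta_d$, and average the number of its balls meeting a cube of side $T$ over the translates of the cube. Letting $T\to\infty$ finishes the proof.
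\end{proof}

\section{Dispersion bounds via contractions}\label{sec:main}

\begin{prop}\label{pro:compare}
Let $d\ge2$, $0<r\le\frac1{100}$ and $4r\le s\le\frac12$. Then
\[
-s^2-\frac{4dr}s\le\ln\frac{N(r)\kappa_dr^d}{\omega_d\vartheta_d}\le5s^2+\frac{10dr}s .
\]
\end{prop}

\begin{proof}
Write $Q=N(r)\kappa_dr^d/(\omega_d\vartheta_d)$, $a=\arcsin s$ and $z=(0,\dots,0,1)\in\Sp^d$.

For the lower bound let $\Omega=B(z,a-r)$, so that $\Omega_+=B(z,a)$. The orthogonal projection onto $z^\perp=\R^d$ does not increase distances. It maps $\Omega$ onto a ball $A$ of radius $\sin(a-r)\ge s-r$, so $m(A)\le m(\Omega)$. By Lemmas~\ref{lem:exchange} and \ref{lem:vol}(ii),
\[
\vartheta_d\frac{(s-2r)^d}{r^d}\le m(A)\le m(\Omega)\le N(r)V(a)\le N(r)\frac{\kappa_ds^d}{\omega_d\cos a}.
\]
Thus $Q\ge\sqrt{1-s^2}\,(1-2r/s)^d$. The lower bound follows from $\ln(1-x)\ge-2x$ for $0\le x\le\frac12$.

For the upper bound define $F\colon\{x\in\R^d\colon|x|\ge s\}\to\Sp^d$ by
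\[
F\big((s+t)u\big)=\big(\sin(a+t)\,u,\ \cos(a+t)\big),\qquad t\ge0,\ u\in\Sp^{d-1}.
\]
The singular values of its differential are $1$ in the radial direction and $|\sin(a+t)|/(s+t)\le1$ in the others. Put $w=s/d$ and
\[
A=\{x\in\R^d\colon s+2r\le|x|\le s+w+4r\},\qquad\Omega=F(A).
\]
A ball of radius $r$ meeting $A$ is a convex subset of the domain of $F$, so $F$ maps it into a cap of radius $r$. Hence $m(\Omega)\le m(A)$.

Note that $a+w+4r<\pi/2$. The set $\Omega_-$ contains all points whose distance from $z$ lies in $[a+3r,a+w+3r]$. Lemma~\ref{lem:exchange} therefore gives
\begin{equation}\label{eq:Q}
Q\le\frac{\vol(A_+)}{\omega_d\,\sigma(\Omega_-)}\le\frac{\int_0^{w+5r}(s+t)^{d-1}\,dt}{\int_0^w\sin^{d-1}(a+t)\,dt},
\end{equation}
where we used the monotonicity of the sine to shift the integral in the denominator.

Let $J=\int_0^w(s+t)^{d-1}dt$. After rescaling $t$ by the factor $1+5r/w$, the numerator in \eqref{eq:Q} is at most
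\[
\Big(1+\frac{5r}w\Big)\int_0^w(s+t+5r)^{d-1}dt\le\Big(1+\frac{5dr}s\Big)\Big(1+\frac{5r}s\Big)^{d-1}J\le e^{10dr/s}J .
\]
For the denominator observe that $1-\cos(a+w)\le\sin^2(a+w)\le(s+w)^2\le\frac94s^2$. So for $0\le t\le w$,
\[
\sin(a+t)\ge s+t\cos(a+w)\ge s+t-\tfrac94s^2w\ge(s+t)\Big(1-\frac{9s^2}{4d}\Big).
\]
Since $9s^2/(4d)\le\frac12$, the denominator is at least $e^{-9s^2/2}J$. This proves the upper bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $\varphi=\varphi(n)$. By \eqref{eq:crude}, $d\varphi\le2\pi\eta$. If $\varphi\ge\frac1{100}$, then $\eta\ge cd$. The first assertion then holds because both $n\cdot\disp_\cC(n,d)$ and $\vartheta_d$ lie in $[1,2^d]$.

Let $\varphi<\frac1{100}$. For $r\le\frac1{100}$, the choice $s=\min\{(dr)^{1/3},\frac12\}$ is admissible in Proposition~\ref{pro:compare} and yields
\[
\Big|\ln\frac{N(r)\kappa_dr^d}{\omega_d\vartheta_d}\Big|\le15(dr)^{2/3}+20dr .
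\]
Let $r$ tend to $\varphi$ from above and from below. By \eqref{eq:inverse},
\begin{equation}\label{eq:radius}
\Big|\ln\frac{n\kappa_d\varphi^d}{\omega_d\vartheta_d}\Big|\le15(d\varphi)^{2/3}+20d\varphi\le C(\eta^{2/3}+\eta).
\end{equation}
By Lemma~\ref{lem:vol}(ii), the ratio $\omega_dV(\varphi)/(\kappa_d\varphi^d)$ is at most $1$ and at least $(\sin\varphi/\varphi)^d\ge e^{-d\varphi}$. Since $V(\varphi)=\disp_\cC(n,d)$, this proves the first assertion. The others follow because $\eta\le1$ for $n\ge d^d$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:H}]
By \eqref{eq:crude}, $\varphi=\varphi(n)<\frac1{100}$, so \eqref{eq:radius} applies. Its right-hand side is at most $Cdn^{-2/(3d)}$. Multiplying by $2/d$ and exponentiating, we obtain
\[
\varphi^2=\Big(\frac{\omega_d\vartheta_d}{\kappa_dn}\Big)^{2/d}\big(1+O(n^{-2/(3d)})\big).
\]
Finally, $\delta_H(n,d)=1-\cos\varphi$ by \cite[Section~2.3]{LSS}, and $1-\cos\varphi=\frac12\varphi^2(1+O(n^{-2/d}))$.
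\end{proof}

\section{Dispersion bounds via fractional coverings}\label{sec:lower}

In this section $D=d+1$. We turn a covering of $\Sp^d$ into a covering of the shell
\[
S=\{x\in\R^D\colon|t(x)|\le1\},\qquad\text{where }t(x)=D(|x|^2-1).
\]
We then scatter translates of $S$ at random and cover what is left by means of the following theorem of Lov\'asz \cite{Lov}. Its use for geometric coverings follows Nasz\'odi \cite{Nas}.

\begin{lem}\label{lem:lovasz}
Suppose that subsets of a finite set, each with at most $\Delta$ elements, carry nonnegative weights of sum $\tau$. Suppose also that the subsets containing any given element have total weight at least $1$. Then the set is covered by at most $(1+\ln\Delta)\tau$ of these subsets.
\end{lem}

The weights will be built from the following signed kernel.

\begin{lem}\label{lem:kernel}
There is an absolute constant $\varepsilon_0\in(0,\frac12]$ with the following property. Let $D\ge3$ and $0<r\le\varepsilon_0/\sqrt D$, let $Y$ be uniform in $rB^D$, and put
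\[
\psi(x)=\mathbf 1_{\{|t(x)|\le1/2\}}-\tfrac1{64}\,e^{-|t(x)|}\,\mathbf 1_{\{|x|\le3\}} .
\]
Then $\int_{\R^D}(1-e^{-\psi})\ge\kappa_D/8$, and $\E\,\psi(x+Y)\le0$ for every $x\notin S$.
\end{lem}

\begin{proof}
The image of Lebesgue measure under $x\mapsto t(x)$ has density $\frac12\kappa_D(1+t/D)^{D/2-1}$ on $[-D,\infty)$. This density is at most $\frac12\kappa_De^{|t|/2}$ everywhere and at least $\frac38\kappa_D$ for $|t|\le\frac12$. We have $1-e^{-\psi}\ge\frac12$ where $|t|\le\frac12$, and $1-e^{-\psi}\ge-\frac1{32}e^{-|t|}$ elsewhere. So the integral is at least $(\frac3{16}-\frac1{16})\kappa_D$.

Let $x\notin S$. If $|x|>2$, then $|x+Y|>\frac32$ and $\psi(x+Y)\le0$. Assume $|x|\le2$, so that $|x+Y|\le3$. Put $t=t(x)$ and
\[
\xi=t(x+Y)-t=2D\langle x,Y\rangle+D|Y|^2 .
\]
For a unit vector $u$ and $b>0$, the upper bound in Lemma~\ref{lem:vol}(iii), applied to $Y/|Y|$, gives
\[
\IP[|\langle u,Y\rangle|\ge br]\le e^{-db^2/2}\le e^{-Db^2/3}.
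\]
We have $D|Y|^2\le\frac14$. Taking $b=v/(8Dr)$, we get
\[
\IP[|\xi|\ge v]\le\exp\Big(-\frac{v^2}{192\,\varepsilon_0^2}\Big)\qquad\text{for }v\ge\tfrac12 .
\]
For small $\varepsilon_0$ this implies $\E e^{-|t+\xi|}\ge e^{-|t|-1}\,\IP[|\xi|\le1]\ge\frac14e^{-|t|}$. Since $|t|>1$, the event $|t+\xi|\le\frac12$ forces $|\xi|\ge|t|/2$. Hence
\[
\E\,\psi(x+Y)\le\exp\Big(-\frac{t^2}{768\,\varepsilon_0^2}\Big)-\frac{e^{-|t|}}{256},
\]
which is negative for all $|t|>1$ if $\varepsilon_0$ is small enough.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $\theta=n\cdot\disp_\cC(n,d)$, $r=\varphi(n)$ and $r_1=(1+1/D)r$. By \eqref{eq:crude}, we have $r\sqrt D\le\varepsilon_0$ if $C$ is large enough.

We first cover $S$. Let $P$ be the set of centers of a covering of $\Sp^d$ by $n$ caps of radius $r$. The norms of the points of $S$ fill an interval of length at most $2/D$. Choose an $(r/\sqrt D)$-net $\{R_j\}$ in this interval with at most $3/(r\sqrt D)$ elements. For $Ru\in S$ with $|u|=1$ there are $j$ and $p\in P$ such that
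\[
|Ru-R_jp|^2=(R-R_j)^2+RR_j|u-p|^2\le\frac{r^2}D+\Big(1+\frac1D\Big)r^2\le r_1^2 .
\]
So $S$ is covered by $M\le3n/(r\sqrt D)$ balls of radius $r_1$. Lemma~\ref{lem:vol}(iii) and $dr^2\le1$ give $\theta\ge cnr^d/\sqrt D$. Therefore
\begin{equation}\label{eq:M}
Mr_1^D\le C\theta .
\end{equation}

Now regard $S$ and $\psi$ as living on the torus $\mathbb T=\R^D/10\Z^D$. The lattice translates of the support of $\psi$ are disjoint, so both conclusions of Lemma~\ref{lem:kernel} hold on $\mathbb T$. For $\lambda>0$ let $Z$ be a Poisson process on $\mathbb T$ of intensity $\lambda/\kappa_D$, and put
\[
U=\mathbb T\setminus(Z+S),\qquad f(y)=\exp\Big(-\sum_{z\in Z}\psi(y-z)\Big).
\]
By the exponential formula for Poisson processes,
\begin{equation}\label{eq:f}
\E f(y)=\exp\Big(-\frac\lambda{\kappa_D}\int(1-e^{-\psi})\Big)\le e^{-\lambda/8}.
\end{equation}
On the other hand, for every realization of $Z$ and every $x\in U$, Jensen's inequality gives
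\[
\frac1{\kappa_Dr^D}\int_{x+rB^D}f\ge\exp\Big(-\sum_{z\in Z}\E_Y\psi(x-z+Y)\Big)\ge1 .
\]
Thus, if the balls $y+rB^D$ are weighted by $f(y)\,dy/(\kappa_Dr^D)$, every point of $U$ receives weight at least $1$.

Let $\mathcal N$ be a maximal $(r/D)$-separated subset of $U$. By a volume comparison, a ball of radius $r$ contains at most $\Delta=(2D+1)^D$ points of $\mathcal N$. Apply Lemma~\ref{lem:lovasz} to the intersections of the balls with $\mathcal N$. It follows that $\mathcal N$ is covered by at most $(1+\ln\Delta)\int_{\mathbb T}f/(\kappa_Dr^D)$ balls of radius $r$. The concentric balls of radius $r_1$ cover $U$.

Together with $M$ balls for each translate of $S$, these balls give a periodic covering of $\R^D$. Its density is at least $\vartheta_D$. Taking the expected density and using \eqref{eq:M} and \eqref{eq:f}, we obtain
\[
\vartheta_D\le\lambda Mr_1^D+e(1+\ln\Delta)e^{-\lambda/8}\le C\big(\lambda\theta+e^{-\lambda/8}d\ln d\big).
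\]
Put $\alpha=\theta/(d\ln d)$ and $\beta=\vartheta_D/(d\ln d)$. The choice $\lambda=8\ln(e+1/\alpha)$ gives $\beta\le C\alpha\ln(e+1/\alpha)$. If $\alpha\le1$, this implies $\beta\le C\sqrt\alpha$ and hence $\ln(e+1/\alpha)\le C\ln(e+1/\beta)$. The last inequality is trivial for $\alpha>1$. In both cases $\alpha\ge c\beta/\ln(e+1/\beta)$, which is the assertion.
\end{proof}

\section{Dispersion bounds via facets of random polytopes}\label{sec:upper}

Following Rogers \cite{Rog}, we choose points at random and then repair the gaps. We locate the gaps through the facets of the convex hull rather than through a net. The formula for facets used below is classical. Bonnet and O'Reilly \cite{BO} analyzed it in high dimension.

Let $m\ge d+2$ and let $X_1,\dots,X_m$ be independent and uniform on $\Sp^d$. Almost surely their convex hull is a full-dimensional simplicial polytope. Each facet $F$ has an outer unit normal $u_F$ and lies in a hyperplane $\langle x,u_F\rangle=\cos\rho_F$ with $\rho_F\in(0,\pi)$. For $\varphi\in(0,\pi/2)$ put
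\[
W=\sum_{F\colon\rho_F>\varphi}V(\rho_F).
\]

\begin{lem}\label{lem:facets}
Let $\gamma=V(\varphi)$, $L\ge2+\min\{d,2\ln(1/\gamma)\}$ and $k=m\gamma/d\ge1$. Then
\[
\E W\le\big(\sqrt{2\pi L}\;k\,e^{1-k}\big)^d .
\]
\end{lem}

\begin{proof}
By a theorem of Miles \cite{Mil}, the distance from the origin to the affine hull of $X_1,\dots,X_{d+1}$ has density proportional to $(1-h^2)^{(d^2-2)/2}$ on $[0,1]$. This hyperplane bounds two caps. Such a cap is cut off by a facet exactly when the other $m-d-1$ points avoid it. Hence
\begin{equation}\label{eq:EW}
\E W=\binom m{d+1}\frac2{I_{d^2}}\int_\varphi^\pi V(\rho)\,(1-V(\rho))^{m-d-1}\sin^{d^2-1}\rho\,d\rho .
\end{equation}
For $\varphi\le\rho\le\pi/2$, Lemma~\ref{lem:vol}(iii) gives $\gamma\le\sin^d\rho\le\exp(-\frac d2\cos^2\rho)$. Therefore $2+d\cos^2\rho\le L$, and by the same lemma
\[
\sin^d\rho\le\sqrt{2\pi L}\;V(\rho).
\]
This also holds for $\rho>\pi/2$, where $V(\rho)>\frac12$. In \eqref{eq:EW} write $\sin^{d^2-1}\rho=(\sin^d\rho)^{d-1}\sin^{d-1}\rho$ and substitute $v=V(\rho)$. Then
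\begin{align*}
\E W&\le\frac{2I_d}{I_{d^2}}(2\pi L)^{(d-1)/2}\binom m{d+1}\int_\gamma^1v^d(1-v)^{m-d-1}dv\\
&=\frac{2I_d}{(d+1)I_{d^2}}(2\pi L)^{(d-1)/2}\;\IP[\mathrm{Bin}(m,\gamma)\le d].
\end{align*}
The equality is the formula for the distribution of the $(d+1)$st order statistic of $m$ uniform variables. By \eqref{eq:wallis}, the first factor in the last line is at most $2\le\sqrt{2\pi L}$. By Chernoff's inequality, the probability is at most $(ke^{1-k})^d$.
\end{proof}

\begin{lem}\label{lem:repair}
Let $\gamma=V(\varphi)$ and suppose that $W<\frac12$. Then the caps $B(X_i,\varphi)$, together with at most $3^dW/\gamma$ further caps of radius $\varphi$, cover $\Sp^d$.
\end{lem}

\begin{proof}
The assumption implies that $\rho_F<\pi/2$ for every facet. Suppose that $x\in\Sp^d$ lies in none of the caps $B(X_i,\varphi)$. Then $\langle x,X_i\rangle<\cos\varphi$ for all $i$, so $(\cos\varphi)x$ lies outside the convex hull. Thus some facet satisfies
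\[
\cos\varphi\,\langle x,u_F\rangle>\cos\rho_F>0.
\]
It follows that $\rho_F>\varphi$ and $x\in B(u_F,\rho_F)$. So it is enough to cover the caps $B(u_F,\rho_F)$ with $\rho_F>\varphi$.

A maximal $\varphi$-separated subset of such a cap is a $\varphi$-net of it. By Lemma~\ref{lem:vol}(i), its cardinality is at most
\[
\frac{V(3\rho_F/2)}{V(\varphi/2)}\le\frac{3^d\,V(\rho_F)}\gamma .
\]
Summing over these facets proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Put $\gamma=Kd/n$. Two antipodal points have dispersion $\frac12$, so we may assume that $\gamma<\frac12$. Define $\varphi$ by $V(\varphi)=\gamma$. Since $1/\gamma\le n/d$, the number $L$ in the theorem is admissible in Lemma~\ref{lem:facets}. As $L\ge3$, we have $(K-1)/\ln L<7$. So for every $k\ge K-1$,
\[
\sqrt{2\pi L}\;k\,e^{1-k}\le\sqrt{2\pi}\,e^{-5}\,\frac{K-1}{\ln L}<e^{-2}.
\]
Consequently,
\begin{equation}\label{eq:small}
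\E W\le e^{-2d}\qquad\text{whenever }m\gamma\ge(K-1)d .
\end{equation}
Any such $m$ exceeds $d+2$.

Take $m=n-\lfloor1/\gamma\rfloor$, so that $m\gamma\ge Kd-1$. By \eqref{eq:small}, some realization has $W\le e^{-2d}\le3^{-d}$. Lemma~\ref{lem:repair} completes it to a covering with at most $\lfloor1/\gamma\rfloor$ further caps. Hence $\disp_\cC(n,d)\le\gamma$.

For the second assertion take $m=n$. Every term of $W$ exceeds $\gamma$, so $W\le\gamma$ forces $W=0$. In that case the dispersion is at most $\gamma$ by Lemma~\ref{lem:repair}. For $n\le e^d$, Markov's inequality and \eqref{eq:small} give
\[
\IP[W>\gamma]\le\frac{e^{-2d}}\gamma\le ne^{-2d}\le e^{-d}.\qedhere
\]
\end{proof}

\end{document}
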